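# Order created by dephasing in a two-dimensional quantum Stag Hunt with a circle of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoherence can create collective order in a lattice of quantum games. We show this for the maximally entangled Eisert–Wilkens–Lewenstein (EWL) Stag Hunt on the square lattice, with strategies restricted to a phase-shifted circle of superpositions of $\mathsf Q$ and $\mathsf D$. The noiseless population is an isotropic plane rotor and is never magnetized. Phase damping of strength $p$ on the entangled resource adds a twofold anisotropy. We prove that the population is magnetized for every $p\in(0,1]$ if and only if the inverse strategic noise $\beta$ is at least the Berezinskii–Kosterlitz–Thouless value $\beta_{\rm BKT}$. We then use a recent preprint that identifies the correlation exponent $\eta$ of the isotropic rotor. With this input, for all but countably many $\beta>\beta_{\rm BKT}$, the magnetization is $p^{\eta/(4-4\eta)+o(1)}$ and the interface tension is $p^{1/(2-2\eta)+o(1)}$ as $p\downarrow0$. The magnetization exponent tends to $1/12$ as $\beta\downarrow\beta_{\rm BKT}$. The main new tool is a positive-temperature form of Bogomolny's domain-wall bound.

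## I. Introduction

Logit players of a potential game settle into a Gibbs distribution [1]. Tah [2] used this to build a lattice model from a noisy EWL [3] Stag Hunt, with one two-qubit encounter on each bond. The strategies $\mathsf Q$ and $\mathsf D$ then give an Ising model. None of the three channels considered there raises the Ising coupling above its noiseless value. Depolarization can melt the order, and phase damping leaves the coupling untouched.

We ask the opposite question. *Can decoherence create order in a population that has none without it, and how much order does a weak channel create?*

The inertness of phase damping suggests where to look. It spares the correlation that couples $\mathsf Q$ and $\mathsf D$, but it attacks the correlation that would couple their superpositions. Once superpositions are allowed, the channel selects an axis, and the population becomes an anisotropic plane rotor.

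For that rotor, José, Kadanoff, Kirkpatrick and Nelson [4] argued by renormalization that a twofold anisotropy is relevant throughout the BKT phase, with scaling dimension $2\eta$. The classical proofs of order in anisotropic spin models [5–7] need a temperature that tends to zero with the anisotropy. They do not cover a weak channel at fixed $\beta$.

We prove three results:

- Theorem 1 shows that arbitrarily weak anisotropy produces order exactly in the BKT phase, including its endpoint.
- Theorem 2 bounds the interface tension from below by the square root of the anisotropy times an average of the squared magnetization.
- Theorem 3 gives the exponents predicted by Ref. [4] at all but countably many $\beta>\beta_{\rm BKT}$.

Theorems 1 and 2 use only published results. Theorem 3 also uses the preprint [8], which concerns the isotropic model.

## II. Theory

### A. EWL quantization & the $\mathsf{Q/D}$ circle

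We take the payoffs $(\mathsf{R,S,T,P})=(4,0,3,2)$ of Ref. [2] and the maximal entangler $\mathcal J=(I-\mathrm i\,Y\otimes Y)/\sqrt2$. With $\mathsf Q=\mathrm iZ$ and $\mathsf D=\mathrm iY$, the allowed strategies are

$$U(\theta)=\Big(\cos\tfrac\theta2\,\mathsf Q+\sin\tfrac\theta2\,\mathsf D\Big)e^{-\mathrm i\pi Z/8},\qquad \theta\in[0,2\pi).\tag{1}$$

The fixed phase gate removes the effective field. It plays the part of the neutrality condition $\mathfrak H=0$ in Ref. [2].

The channels act on Pauli observables as follows.

- Phase damping multiplies $X,Y$ by $\sqrt{1-p}$ and fixes $Z$.
- Depolarization multiplies $X,Y,Z$ by $1-p$.
- Amplitude damping multiplies $X,Y$ by $\sqrt{1-p}$ and sends $Z$ to $(1-p)Z+pI$.

A channel acts on both qubits, either before the strategies (*resource*) or after them (*post-strategy*). Appendix A shows that both players receive

$$\Pi(\theta,\theta')=\text{const}+\mathfrak J_x\cos\theta\cos\theta'+\mathfrak J_y\sin\theta\sin\theta'.\tag{2}$$

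Hence $\Pi$ is an exact potential.

### B. From pair potential to 2D rotor population

Let $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$ and $\partial\Lambda_n=\Lambda_n\setminus\Lambda_{n-1}$, and let $|\cdot|$ be the sup norm. The edges of a box are those with an interior endpoint. Put

$$x_i=\cos\theta_i,\qquad y_i=\sin\theta_i,\qquad A=\beta\mathfrak J_x,\qquad B=\beta\mathfrak J_y .$$

Exchanging the axes if necessary, we assume $A\ge B\ge0$. Relative to uniform angles, the Gibbs weight is

$$\exp\sum_{ij}(Ax_ix_j+By_iy_j)=\exp\sum_{ij}\big[J\cos(\theta_i-\theta_j)+K\cos(\theta_i+\theta_j)\big],\tag{3}$$

where $J=(A+B)/2$ and $K=(A-B)/2$.

Write $\langle\cdot\rangle_n$ and $Z_n^+$ for the state and partition function with $\theta=0$ on $\partial\Lambda_n$. For $Z_n^\pm$, the boundary angle is changed to $\pi$ at heights $\le0$. The one-point functions, magnetization and interface tension are

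$$m_q(n)=\langle\cos q\theta_0\rangle_n,\qquad M(A,B)=\lim_n m_1(n),\qquad \tau(A,B)=\liminf_n\frac1{2n}\log\frac{Z_n^+}{Z_n^\pm}.$$

When $M>0$, a $\mathsf Q$-dominated and a $\mathsf D$-dominated Gibbs state coexist. Constants $c,C>0$ are independent of volumes and locally uniform in positive couplings.

### C. Known inputs

Let $G_\kappa(z)$ be the infinite-volume free two-point function $\langle\cos(\theta_0-\theta_z)\rangle$ at $A=B=\kappa$. Write $G_\kappa(n)$ when $z=(n,0)$.

**(I1) Ginibre's inequality** [9]. For weights $\exp\sum_k J_k\cos(k\cdot\theta)$ with integer vectors $k$ and $J_k\ge0$, the observables $\cos(k\cdot\theta)$ have nonnegative means and covariances. Their means therefore increase with the couplings, and when spins are pinned to $0$.

**(I2) The BKT point** [10, 11]. There is $\kappa_c\in(0,\infty)$ such that $G_\kappa$ decays exponentially for $\kappa<\kappa_c$, while $G_\kappa(n)\ge1/(8n)$ for $\kappa\ge\kappa_c$. At $A=B=\kappa$, the Lieb–Rivasseau inequality [12] gives $m_1(n)\le\sum_{z\in\partial\Lambda_{n-1}}G_\kappa(z)$.

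**(I3) A differential-inequality lemma** [13, Lemma 3.1]. Let $f_n$ be a convergent, uniformly bounded sequence of nonnegative, increasing, differentiable functions on a compact interval, with

$$f_n'\ge c\,n f_n\Big/\sum_{k<n}f_k .$$

Then there is a point $s_1$ of the interval such that $f_n(s)$ decays exponentially for $s<s_1$, and $\lim_n f_n(s)\ge c(s-s_1)$ for $s>s_1$.

**(I4) The isotropic exponent** [8]. On the edges of the box $\{0,\dots,\ell\}^2$, take integer flows $(\mathsf n_e)$ that are divergence-free at interior vertices, with Bessel weights $\prod_e I_{\mathsf n_e}(\kappa)$. Set

$$\rho_\ell(\kappa)=\ell^{-2}\operatorname{Var}\Big(\sum_{e\ \rm horizontal}\mathsf n_e\Big).$$

For $\kappa\ge\kappa_c$, the limit $\rho=\lim_\ell\rho_\ell$ exists and

$$G_\kappa(n)=n^{-\eta(\kappa)+o(1)},\qquad \eta(\kappa)=\frac1{2\pi\rho(\kappa)}\in\big(0,\tfrac14\big],\qquad \eta(\kappa_c)=\tfrac14 .$$

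These results are summarized in Sec. 1.2 of Ref. [8]. The flows are the gradients of its free heights divided by $2\pi$, so its coefficient $a$ equals $4\pi^2\rho$. Its alternative $a=0$ is excluded by (I2). By (I1), $\eta$ is nonincreasing.

## III. Exact channel-dependent ordering

### A. Closed-form rotor structure

| channel, placement | $\tfrac43\mathfrak J_x$ | $\tfrac43\mathfrak J_y$ |
|---|---|---|
| phase damping, resource | $1$ | $1-p$ |
| phase damping, post-strategy | $1$ | $1$ |
| depolarizing, either | $(1-p)^2$ | $(1-p)^2$ |
| amplitude damping, resource | $1-2p(1-p)$ | $1-p$ |
| amplitude damping, post-strategy | $(1-p)^2$ | $(1-p)^2$ |

*Table I. Couplings in Eq. (2). The coupling $\mathfrak J_x$ equals the Ising coupling of Ref. [2] at maximal entanglement.*

Resource phase damping thus gives $(A,B)=(\kappa,\kappa(1-p))$ with $\kappa=3\beta/4$. We put $\beta_{\rm BKT}=4\kappa_c/3$.

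### B. Threshold & exponents

**Theorem 1.** *The magnetization $M(A,B)$ is nonincreasing in $B$, and $M(A,A)=0$. Moreover:*

1. *If $A\ge\kappa_c$, then $M(A,B)\ge c(A)\,(A-B)$ for all $B\in[0,A]$, with $c(A)>0$.*
2. *If $A<\kappa_c$, then $M(A,B)=0$ for all $B\le A$ sufficiently close to $A$.*

*In particular, resource phase damping magnetizes the population for every $p\in(0,1]$ if and only if $\beta\ge\beta_{\rm BKT}$.*

**Theorem 2.** *For all $A\ge B\ge0$,*

$$\tau(A,B)\ \ge\ 2\sqrt{A^2-B^2}\int_0^1M(tA,tB)^2\,dt.\tag{4}$$

**Theorem 3** (using (I4)). *Fix $\kappa>\kappa_c$, and put $\eta=\eta(\kappa)$ and $h_*=\eta(\kappa-)-\eta/2$. At $(A,B)=(\kappa,\kappa(1-p))$, as $p\downarrow0$,*

$$p^{\,h_*/(2-4h_*)+o(1)}\le M\le p^{\,\eta/(4-4\eta)-o(1)}.\tag{5}$$

*If $\eta$ is left-continuous at $\kappa$, which holds for all but countably many $\kappa$, then*

$$M=p^{\,\eta/(4-4\eta)+o(1)},\qquad \tau=p^{\,1/(2-2\eta)+o(1)}.\tag{6}$$

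*Both exponents in Eq. (5) tend to $1/12$ as $\kappa\downarrow\kappa_c$.*

## IV. Replica & random-cluster technique

### A. Two replicas

Following Ginibre, write two independent configurations as $\theta=\alpha-\gamma$ and $\theta'=\alpha+\gamma$, with $\alpha,\gamma$ uniform a priori. Their joint weight is

$$\exp\sum_{ij}\big[2J\cos(\alpha_i-\alpha_j)\cos(\gamma_i-\gamma_j)+2K\cos(\alpha_i+\alpha_j)\cos(\gamma_i+\gamma_j)\big].$$

If $\alpha=\gamma$ on the boundary, this expands into terms $\varphi(\alpha)\varphi(\gamma)$ with nonnegative coefficients. Therefore

$$\mathfrak B(f,g)=\mathbb E[f(\alpha)g(\gamma)]\tag{7}$$

is a symmetric positive semidefinite form. We also use the variables

$$\begin{aligned}\mathsf a&=\tfrac{x+x'}2=\cos\alpha\cos\gamma,&\mathsf b&=\tfrac{x-x'}2=\sin\alpha\sin\gamma,\\ \mathsf c&=\tfrac{y+y'}2=\sin\alpha\cos\gamma,&\mathsf d&=\tfrac{y'-y}2=\cos\alpha\sin\gamma.\end{aligned}\tag{8}$$

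**Lemma 1.** *Let $A,B$ lie in a compact subset of $(0,\infty)$. For interior neighbors $i,j$, under $\langle\cdot\rangle_n$,*

$$0\le\operatorname{Cov}(x_0,x_ix_j)\le-C\operatorname{Cov}(x_0,y_iy_j).$$

*This remains true if the edges touching $\partial\Lambda_n$ carry another coupling from the same compact set.*

The proof is in Appendix B.

### B. Random-cluster representation

Put $r_i=|x_i|$ and $\sigma_i=\operatorname{sgn}x_i$. Given the spins, independently open each edge $e=ij$ with $\sigma_i=\sigma_j$ with probability $\lambda_e=1-e^{-2Ar_ir_j}$, and close all other edges. Let $\omega$ be the edge configuration and $P_n$ the law of $(r,\omega)$.

The *coordinates* are the interior $r_i$ and the $\omega_e$. A set of coordinates is *admissible* if it contains the interior endpoints of each of its edges. An order or decision tree is admissible if its revealed set always is.

**Lemma 2.** *Condition $P_n$ on an admissible set of coordinates. The conditional law is positively associated and stochastically increasing in the conditioning values. In particular, given all coordinates outside a sub-box, the law inside is dominated by the law of that sub-box with boundary angles $0$.*

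**Lemma 3.** *If $\mathcal A$ is an increasing event of $\omega$, then $\partial_AP_n(\mathcal A)\ge0$. If a randomly chosen admissible decision tree determines $\mathcal A$ and queries each coordinate with probability at most $\delta$, then*

$$\partial_AP_n(\mathcal A)\ge c\,\delta^{-1}P_n(\mathcal A)\big(1-P_n(\mathcal A)\big).$$

Both lemmas are proved in Appendix C. By Lemma 2, the laws of $\omega$ decrease to a limit $P_\infty$, which is positively associated and invariant under lattice symmetries.

Since $m_1(n)=E_n[r_0\mathbf 1_{0\leftrightarrow\partial\Lambda_n}]$, association gives

$$cP_n(0\leftrightarrow\partial\Lambda_n)\le m_1(n)\le P_n(0\leftrightarrow\partial\Lambda_n).\tag{9}$$

At $A=B$, (I1) gives $G_B(z)\le2\langle x_0x_z\rangle_n$. For $z=(2R+1,0)$, only configurations in which both $0$ and $z$ connect to distance $R$ contribute to $\langle x_0x_z\rangle_n$. Lemma 2 and the limit $n\to\infty$ yield

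$$G_B(2R+1)\le2\,P_\infty(0\leftrightarrow\partial\Lambda_R)\,P_R(0\leftrightarrow\partial\Lambda_R)\qquad(A=B).\tag{10}$$

### C. Isotropic one-point functions

**Lemma 4.** *At $A=B=\kappa>0$, for all $\ell\ge2$ and $q\in\{1,2\}$,*

$$m_q(n)\le C_\ell\,n^{-q^2/[4\pi(\rho_\ell+\kappa/\ell)]}.$$

The proof is in Appendix D and does not use (I4). Combined with (I4), the lemma gives, for $\kappa\ge\kappa_c$,

$$m_q(n)\le n^{-q^2\eta(\kappa)/2+o(1)}.\tag{11}$$

## V. Results & Discussion

### A. The ordering threshold: proof of Theorem 1

Monotonicity in $B$ follows from Lemma 1, and $M(A,A)=0$ follows from Lemma 4.

*Raising $A$.* Fix $B\ge\kappa_c$ and let $A\in[B,2B]$. Put $f_n(A)=P_{2n}(0\leftrightarrow\partial\Lambda_n)$ and $f_0=1$. By Lemma 2, $f_n$ decreases in $n$.

Choose $k$ uniformly in $\{1,\dots,n\}$. Explore inside $\Lambda_n$ the open clusters meeting $\partial\Lambda_k$, querying the endpoints of each edge before the edge. This determines whether $0\leftrightarrow\partial\Lambda_n$.

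A coordinate is queried only if some $v\in\Lambda_n$ within distance one of it connects to $\partial\Lambda_k$. By Lemma 2, that connection has probability at most $f_d$, where $d=\min(\,||v|-k|,\lfloor n/2\rfloor)$. Averaging over $k$ gives $\delta\le Cn^{-1}\sum_{d<n}f_d$.

Closing the four edges at $0$ shows that $1-f_n\ge e^{-8A}$. Lemma 3 therefore gives the hypothesis of (I3).

By Eq. (10) and (I2), $f_n(B)\ge c/n$. The threshold in (I3) must then equal $B$, and Eq. (9) gives

$$M(A,B)\ge c(A-B),\qquad B\le A\le2B.\tag{12}$$

*Lowering $B$.* Now fix $A\ge\kappa_c$ and $0<\varepsilon\le A/2$. Hold the coupling of the boundary edges at $2A$. Move the other couplings along the segment from $(A+c_0\varepsilon,A)$ to $(A,A-\varepsilon)$. For a small enough constant $c_0>0$, Lemma 1 shows that $\langle x_0\rangle$ does not decrease along this segment.

By (I1), the modified one-point function lies between $m_1(n)$ and $m_1(n-1)$, so its limit is still $M$. Equation (12) gives

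$$M(A,A-\varepsilon)\ge M(A+c_0\varepsilon,A)\ge c\varepsilon .$$

Monotonicity in $B$ covers $\varepsilon>A/2$. This proves part 1.

*Below the BKT point.* Let $\phi=P_{3n}(\Lambda_n\leftrightarrow\partial\Lambda_{2n})$. A sufficiently long open path from $0$ yields a self-avoiding chain of $k$ adjacent blocks $z+\Lambda_n$, $z\in2n\mathbb Z^2$, each connected to $z+\partial\Lambda_{2n}$. There are at most $8^k$ chains.

In each chain, at least $k/49$ blocks have pairwise disjoint enlargements $z+\Lambda_{3n}$. Lemma 2 and Eq. (9) give $M\le8^k\phi^{k/49}$ for every $k$. Thus $M=0$ whenever $\phi<8^{-49}$.

At $A=B<\kappa_c$, Lemma 2, Eq. (9) and (I2) give $\phi\le Cn\,m_1(n)\to0$. Fix $n$ with $\phi<8^{-49}$. This finite-volume inequality persists for nearby $B$, which proves part 2. ∎

### B. The domain-wall bound: proof of Theorem 2

Work at couplings $(tA,tB)$. Give $\theta$ the $+$ boundary condition and $\theta'$ the $\pm$ boundary condition. On the boundary we may take $\alpha=\gamma=0$ in the upper part and $\alpha=\gamma=\pi/2$ in the lower part. The form (7) is therefore positive semidefinite.

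For $e=ij$, put $u_e=\sin(\alpha_i+\alpha_j)$ and $v_e=\sin(\alpha_i-\alpha_j)$. Differentiating and applying the Cauchy–Schwarz inequality for $\mathfrak B$ gives

$$\frac d{dt}\log\frac{Z_n^+}{Z_n^\pm}=2\sum_e\big[J\,\mathfrak B(v_e,v_e)+K\,\mathfrak B(u_e,u_e)\big]\ge4\sqrt{JK}\sum_e|\mathfrak B(u_e,v_e)|.\tag{13}$$

The mixed term factorizes over the replicas, because

$$u_e(\alpha)v_e(\gamma)+v_e(\alpha)u_e(\gamma)=2(\mathsf b_i\mathsf a_j-\mathsf a_i\mathsf b_j)=x_ix_j'-x_i'x_j .$$

With $M_i=\mathbb E x_i$ and $N_i=\mathbb E x_i'$, we obtain

$$2|\mathfrak B(u_e,v_e)|=M_iM_j\left|\frac{N_j}{M_j}-\frac{N_i}{M_i}\right|.$$

By (I1), $M_i\ge M(tA,tB)$. In each of the $2n-1$ interior columns, $N_i/M_i$ runs from $-1$ to $1$. The right side of Eq. (13) is therefore at least

$$4\sqrt{JK}\,(2n-1)\,M(tA,tB)^2 .$$

Integrate over $t\in[0,1]$, divide by $2n$, and use $4JK=A^2-B^2$. ∎

### C. Exponents: the lower bound in Theorem 3

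*Step 1: dual connections decay at rate $\tau$.* A dual edge is open when the edge it crosses is closed. Suppose two dual vertices at distance $k$ are joined with $P_\infty$-probability $\varphi>0$.

By reflection and association, two dual vertices on a horizontal line at distance $2k$ are joined with probability at least $\varphi^2$. Given small $\varepsilon>0$, choose $R_0$ so that this connection has probability at least $\varphi^2-\varepsilon$ under $P_{R_0}$.

Chain at most $n/k$ translates of this event across $\Lambda_n$ at height $1/2$, and close $O(R_0+k)$ edges at the two ends. This disconnects the upper boundary from the lower boundary, an event of probability exactly $Z_n^\pm/Z_n^+$. By Lemma 2,

$$Z_n^\pm/Z_n^+\ge c(R_0,k)\,(\varphi^2-\varepsilon)^{n/k}.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\varphi\le e^{-\tau k}$. Closing one row of vertical edges also shows that $\tau\le2A$.

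*Step 2: tension gives magnetization.* Suppose $\tau>0$. Let $\mathcal H$ be the increasing event that no dual path joins any pair $w,w'$ with $|w-w'|\ge|w|\ge R$. For any $\varepsilon>0$, Step 1 gives

$$P_\infty(\mathcal H^c)\le C\sum_{k\ge R}k^3e^{-\tau k}\le\tfrac12\qquad\text{when }R=\lceil C_\varepsilon\tau^{-1-\varepsilon}\rceil .$$

If the cluster of $0$ reaches $\partial\Lambda_R$ and is finite, the dual circuit around it contains such a pair. Association and Eq. (9) therefore give

$$M\ge cP_\infty(0\leftrightarrow\infty)\ge\tfrac c2\,P_\infty(0\leftrightarrow\partial\Lambda_R).$$

Fix $\kappa'\in(\kappa_c,\kappa)$ and suppose $\kappa'\le B\le A\le\kappa$. Lower $A$ to $B$ by Lemma 3, then apply Eqs. (9) and (10), (I1), (I4) and Eq. (11):

$$P_\infty(0\leftrightarrow\partial\Lambda_R)\ge c\,\frac{G_{\kappa'}(2R+1)}{m_1(R)\big|_{A=B=\kappa}}\ge R^{-\eta(\kappa')+\eta(\kappa)/2-o(1)}.$$

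Hence, for each $h>\eta(\kappa')-\eta(\kappa)/2$,

$$M(A,B)\ge c\,\tau(A,B)^h\qquad\text{uniformly for }\kappa'\le B\le A\le\kappa.\tag{14}$$

Since $\eta\le1/4$, we may take $h<1/2$.

*Step 3: combining the two inequalities.* Put $(A,B)=(\kappa,\kappa(1-p))$. Fix $t_0\in(\kappa'/\kappa,1)$, so that $t_0B\ge\kappa'$ for small $p$. Define

$$S(t)=2\kappa\sqrt p\int_0^tM(sA,sB)^2\,ds.$$

Theorem 2 gives $S(t)\le\tau(tA,tB)$, and Theorem 1 gives $S(t)>0$ for $t>t_0$. By Eq. (14), $S'\ge c\sqrt p\,S^{2h}$ almost everywhere on $(t_0,1)$.

Integration gives $S(1)^{1-2h}\ge c\sqrt p$. Using Eq. (14) again,

$$\tau\ge c\,p^{1/(2-4h)},\qquad M\ge c\,p^{h/(2-4h)}.\tag{15}$$

By choosing $\kappa'$ near $\kappa$, we may take $h$ arbitrarily near $h_*$. This is the lower bound in Eq. (5).

### D. Exponents: the upper bound in Theorem 3

By (I1), we may raise $J$ to $\kappa$ while keeping $K=\kappa p/2$. Regard $m_q(n)$ as a function of $K$ at $J=\kappa$, with $m_q(0)=1$. Fix $0<\Delta<\eta/2$ and a scale $N\ge1$, and set

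$$F(K)=\max_{q=1,2}\ \max_{0\le n\le N}(1+n)^{q^2\Delta}\,m_q(n).$$

By Eq. (11), $F(0)\le C_0$ uniformly in $N$.

For neighbors $i,j$, (I1) gives $\langle\cos(\theta_i-\theta_j)\rangle\ge c$ and

$$\langle\cos(\theta_i+\theta_j)\rangle\,\langle\cos(\theta_i-\theta_j)\rangle\le\tfrac12\langle\cos2\theta_i+\cos2\theta_j\rangle .$$

In a pinned box of radius $k\le N$ centered at $i$, it follows that $\langle\cos(\theta_i+\theta_j)\rangle\le CF(1+k)^{-4\Delta}$.

Since means are nonnegative,

$$\partial_Km_q(n)\le\sum_{ij}\langle\cos q\theta_0\,\cos(\theta_i+\theta_j)\rangle_n .$$

For a term with $|i|=d$, pin the boundaries of $\Lambda_{\lfloor d/3\rfloor}$ and of the box of radius $\min(\lfloor d/3\rfloor,n-d)$ around $i$. This increases the term and factorizes it. Factors belonging to boxes of radius at most one are bounded by $1$. Since $4\Delta<1/2$,

$$\begin{aligned}\partial_Km_q(n)&\le CF^2\sum_{d=0}^n(1+d)^{1-q^2\Delta}\big[(1+d)^{-4\Delta}+(1+n-d)^{-4\Delta}\big]\\&\le CF^2(1+n)^{2-4\Delta-q^2\Delta}.\end{aligned}$$

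Thus $F(K)\le C_0+CN^{2-4\Delta}\int_0^KF^2$. By continuity, $F(K)\le2C_0$ whenever $KN^{2-4\Delta}\le c$. Taking the largest such $N$ gives

$$M\le m_1(N)\le CK^{\Delta/(2-4\Delta)}.$$

Letting $\Delta\uparrow\eta/2$ completes Eq. (5).

At a point of left continuity, $h_*=\eta/2$. Equation (15) then bounds $\tau$ from below, and $\tau\le CM^{1/h}$ from Eq. (14) bounds it from above. This proves Eq. (6).

Finally, pinning two boxes gives $G_\kappa(2n+1)\le m_1(n)^2$ at the isotropic point. Lemma 4 then implies

$$\eta(\kappa)\ge\frac1{2\pi(\rho_\ell(\kappa)+\kappa/\ell)}.$$

The right side is continuous in $\kappa$. Letting $\kappa\downarrow\kappa_c$ and then $\ell\to\infty$ shows that $\eta(\kappa)\to1/4$. Since $\eta(\kappa)\le\eta(\kappa-)\le1/4$, both exponents in Eq. (5) tend to $1/12$. ∎

### E. Importance of channel position

On $\{\mathsf Q,\mathsf D\}$, the two placements of phase damping give the same game [2]. On the circle (1), post-strategy dephasing has no effect. Resource dephasing orders the population for $\beta\ge\beta_{\rm BKT}$, and $M$ is nondecreasing in $p$ while the resource negativity $(1-p)/2$ falls.

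Resource amplitude damping has

$$\mathfrak J_x-\mathfrak J_y=\tfrac34p(2p-1),\qquad\max(\mathfrak J_x,\mathfrak J_y)\ge\tfrac38 .$$

For $\beta\ge2\beta_{\rm BKT}$, Theorem 1 therefore gives re-entrant order. The population is magnetized along $\theta=\pm\pi/2$ for $0<p<1/2$, unmagnetized at $p=1/2$, and magnetized along $\theta=0,\pi$ for $p>1/2$. The remaining rows of Table I are isotropic and never magnetize.

### F. Relation to previous quantum game and rotor works

**Ordering.** Reference [2] supplies the bond construction and the channels. Its Ising model at $\mathfrak H=0$ is recovered by restricting Eq. (2) to $\theta\in\{0,\pi\}$. The closest rigorous ordering results that we know are Refs. [5–7]. Theorem 1 replaces their anisotropy-dependent temperature by the optimal uniform one. Reference [14] also treats inequalities for anisotropic rotors, but we know it only through Ref. [15], which proves its conjectured BKT phase for the easy-plane Heisenberg model.

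**Sharpness.** The signs of the covariances in Lemma 1 are classical [6]. What we add is the comparison of their sizes. The random-cluster representation and its positive association go back to Chayes [16], and its monotonicity is used in Ref. [17]. Lemma 3 adapts the decision-tree method of Ref. [13]. Revealing vertices before edges follows Ref. [18], and Ref. [19] extends the method to real-valued spins. Here the second spin component adds a nonlocal interaction between the amplitudes $r_i$.

**Exponents.** At $B=0$, Theorem 2 is the Lebowitz–Pfister inequality [20]. Applied to the coupling $A$, their argument gives a factor linear in $A-B$, which is too weak for Eq. (6). The square root comes from Eq. (13), a replica version of Bogomolny's balance between gradient and potential energy [21]. We have not found this inequality in the literature.

Lemma 4 combines the McBryan–Spencer tilt [22] with a cutting comparison of the kind used in Ref. [8]. Section V D is a stability argument in the spirit of Kesten [23]. We know of no earlier proof of either exponent in Eq. (6).

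## VI. Conclusion

On the strategy circle (1), arbitrarily weak resource dephasing creates long-range order exactly when $\beta\ge\beta_{\rm BKT}$. Given the isotropic input (I4), the amount of order follows the power law (6) for all but countably many $\beta>\beta_{\rm BKT}$. All three theorems also apply directly to the classical anisotropic plane rotor.

The game-theoretic statements assume maximal entanglement and the particular circle (1). Theorem 3 depends on a preprint. The exact exponent is not determined at $\beta_{\rm BKT}$ itself, nor at left discontinuities of $\eta$, should any exist. At such discontinuities we prove only Eq. (5).

## Appendix A: Noisy payoffs

The row player's payoff operator is $\frac94-\frac14Z\otimes I+\frac54I\otimes Z+\frac34Z\otimes Z$. Just before the disentangler, the observable being measured is its conjugate by $\mathcal J$:

$$\tfrac94-\tfrac14X\otimes Y+\tfrac54Y\otimes X+\tfrac34Z\otimes Z.\tag{A1}$$

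With $X_\pm=(X\pm Y)/\sqrt2$, Eq. (1) gives

$$U^\dagger XU=-X_-,\qquad U^\dagger YU=\sin\theta\,Z-\cos\theta\,X_+,\qquad U^\dagger ZU=\cos\theta\,Z+\sin\theta\,X_+ .$$

The resource is $(|00\rangle+\mathrm i|11\rangle)/\sqrt2$. After any of the three channels, its only nonzero two-body Pauli correlators are $\langle Z\otimes Z\rangle$ and $\langle X\otimes Y\rangle=\langle Y\otimes X\rangle$.

Thus $X_-$ has zero correlator with both $X_+$ and $Z$, and the middle terms of Eq. (A1) contribute nothing. The last term gives Eq. (2), with

$$\mathfrak J_x=\tfrac34\langle Z\otimes Z\rangle,\qquad\mathfrak J_y=\tfrac34\langle X\otimes Y\rangle .$$

The channel rules of Sec. II A now give the resource rows of Table I.

A post-strategy channel only rescales the vanishing middle terms. It sends $Z$ to $sZ+s'I$, and the noiseless one-qubit marginals are maximally mixed. Up to a constant, the payoff is therefore $\frac34s^2\cos(\theta-\theta')$. Exchanging the qubits gives the same payoff for the column player in every case.

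## Appendix B: Proof of Lemma 1

Take two replicas with boundary angles $0$. In the variables (8),

$$\operatorname{Cov}(x_0,x_ix_j)=2\,\mathbb E[\mathsf b_0(\mathsf a_i\mathsf b_j+\mathsf b_i\mathsf a_j)],\qquad -\operatorname{Cov}(x_0,y_iy_j)=2\,\mathbb E[\mathsf b_0(\mathsf c_i\mathsf d_j+\mathsf d_i\mathsf c_j)].$$

The weight of an edge $vw$ is $\exp[2A(\mathsf a_v\mathsf a_w+\mathsf b_v\mathsf b_w)+2B(\mathsf c_v\mathsf c_w+\mathsf d_v\mathsf d_w)]$. Expand it in power series, so that each edge carries four nonnegative integer currents.

An interior vertex contributes $\int\mathsf a^{k_1}\mathsf b^{k_2}\mathsf c^{k_3}\mathsf d^{k_4}$. This vanishes unless all four exponents have the same parity. In that case the integrand is nonnegative, and the integral lies in $(0,1]$. Lowering an exponent by two cannot decrease it. On the boundary, $(\mathsf a,\mathsf b,\mathsf c,\mathsf d)=(1,0,0,0)$. In particular, both expectations above are nonnegative.

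Take a nonzero term in the expansion of $\mathbb E[\mathsf b_0\mathsf a_i\mathsf b_j]$. Reduce modulo $2$ all currents on the seven edges meeting $i$ or $j$. Then flip the parities of the $\mathsf b$- and $\mathsf d$-currents on $ij$, and replace the insertion $\mathsf a_i\mathsf b_j$ by $\mathsf c_i\mathsf d_j$.

All four parities change at $i$, and none changes elsewhere. The result is therefore a nonzero term of $\mathbb E[\mathsf b_0\mathsf c_i\mathsf d_j]$.

Vertex factors away from $i,j$ have not decreased. The new factors at $i,j$ and on the seven edges are bounded below. Among the preimages of a given term, the old factors at $i,j$ are at most $1$, and the old weights on the seven edges sum to at most $C$.

Hence $\mathbb E[\mathsf b_0\mathsf a_i\mathsf b_j]\le C\,\mathbb E[\mathsf b_0\mathsf c_i\mathsf d_j]$. Add the same bound with $i,j$ exchanged. ∎

## Appendix C: Proofs of Lemmas 2 and 3

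**Monotonicity.** Reveal an admissible set, and let $\xi$ be its edge values. Relative to a product measure, the unrevealed amplitudes have density proportional to $Z_x^\xi(r)Z_y(r)$, where:

- $Z_x^\xi$ is the Ising partition function with $+$ boundary and couplings $Ar_ir_j$ on unrevealed edges, with the $\xi$-open edges contracted;
- $Z_y$ is the Ising partition function of the signs of $y$, with couplings $B|y_i||y_j|$.

Treat contraction as an infinite coupling. Griffiths' inequalities make the mixed second derivatives of $\log Z_x^\xi$ nonnegative, so $Z_x^\xi$ is log-supermodular in $(r,\xi)$. Likewise $Z_y$ is log-supermodular in $(|y_i|)$. It is then log-supermodular in $r$, since every coordinate is reversed.

By the Holley–Preston inequality [24], the unrevealed amplitudes increase stochastically with the revealed values.

An unrevealed edge $ij$ with revealed endpoints is open with probability $\lambda_e\,E[(1+\langle\sigma_i\sigma_j\rangle_r^\xi)/2]$, where $E$ averages over the unrevealed amplitudes. By Griffiths' inequalities and the preceding paragraph, this also increases with the revealed values.

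Now sample the remaining coordinates in an admissible order, using conditional quantiles. The result is an increasing function of independent uniform variables and of the conditioning values. This gives monotonicity, and Harris' inequality gives association. Setting all coordinates outside a sub-box to $1$ produces boundary angles $0$ on that sub-box. Lemma 2 follows. ∎

**The derivative.** Let $f=\mathbf 1_{\mathcal A}$, and define the nonnegative influences

$$\mathcal I_e=E\operatorname{Cov}(f,\omega_e\mid r_i,r_j),\qquad \mathcal I_i=\operatorname{Cov}(f,r_i^2).$$

Put $w=r_ir_j$. The edge $e=ij$ has random-cluster weight $e^{-Aw}(e^{2Aw}-1)^{\omega_e}$, so

$$\partial_AEf=\sum_e\operatorname{Cov}(f,D_e),\qquad D_e=w\,(2\omega_e/\lambda_e-1).$$

We have $2w/\lambda_e\ge1/A$. Also $E[D_e\mid r_i,r_j]=w\psi$, where $\psi=E[\sigma_i\sigma_j\mid r_i,r_j]$ is increasing and $\psi\ge\tanh(Aw)\ge w\tanh A$. It follows that $w\psi-\frac12w^2\tanh A$ is increasing. The law of total covariance and association give

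$$\operatorname{Cov}(f,D_e)\ge A^{-1}\mathcal I_e+c\operatorname{Cov}(f,r_i^2r_j^2).$$

Given all other spins, an interior angle has density between $e^{-8A}$ and $e^{8A}$. Thus the increasing function $E[r_j^2\mid r_i]$ is bounded below, and

$$\operatorname{Cov}(f,r_i^2r_j^2)\ge\operatorname{Cov}\big(f,r_i^2E[r_j^2\mid r_i]\big)\ge c\,\mathcal I_i .$$

Summing over edges,

$$\partial_AEf\ge c\Big(\sum_e\mathcal I_e+\sum_i\mathcal I_i\Big).\tag{C1}$$

**The variance.** Fix a deterministic admissible tree and two independent sequences $(U_t),(V_t)$ of independent uniform variables. Run the tree using conditional quantiles of $U$, and let $\zeta$ be its stopping time. Complete its queries to an admissible order of all coordinates by a fixed rule.

In that order, sample a configuration $\Xi^t$, using $U_s$ at steps $t<s\le\zeta$ and $V_s$ at all other steps. Then $f(\Xi^0)$ is the output of the tree, while $\Xi^\zeta$ has law $P_n$ and is independent of $U$. Hence

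$$2\operatorname{Var}f\le\sum_tE\big[\mathbf 1_{t\le\zeta}\,|f(\Xi^t)-f(\Xi^{t-1})|\big].\tag{C2}$$

Condition on $U_{<t}$ and $V_{<t}$, with $t\le\zeta$. The two configurations share their first $t-1$ values, which we call $z$. Their $t$-th values $W,W'$ are independent samples of the conditional law given $z$.

At each later step, the coordinate is chosen predictably and the uniform variable is fresh. Each configuration is therefore completed with the correct conditional law. Both use the same order, so $f(\Xi^t)-f(\Xi^{t-1})$ is zero or has the sign of $V_t-U_t$.

The conditional mean of the absolute difference is thus $E|g(W)-g(W')|$, where $g$ is the increasing function $g(W)=E[f\mid z,W]$.

For an edge, this equals $2\operatorname{Cov}(f,\omega_e\mid z)$.

For a vertex, it is at most $C\operatorname{Cov}(f,r_i^2\mid z)$. Both sides are linear on the cone of increasing $g$, so it suffices to treat a threshold function of mean $s$. The left side is then $2s(1-s)$, and the covariance is

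$$s(1-s)\big(E[W^2\mid g=1]-E[W^2\mid g=0]\big)\ge\tfrac12s(1-s)\,E|W^2-EW^2|\ge c\,s(1-s).$$

The last step uses the density bound above, which applies because no edge at $i$ has been revealed.

Finally, average over $V_{<t}$. Given $U_{<t}$, the revealed set is fixed and admissible, and $z$ has its marginal law under $P_n$. Conditional expectations of increasing functions are increasing in $z$. By association and total covariance, the two averaged covariances are at most $\mathcal I_e$ and $\mathcal I_i$.

Equation (C2) now gives

$$\operatorname{Var}f\le C\sum_{\text{coordinates }k}P(k\text{ is queried})\,\mathcal I_k .$$

Average over trees and apply Eq. (C1). This proves Lemma 3. ∎

## Appendix D: Proof of Lemma 4

Pin the angles to $0$ on a set $\mathcal S\supset\partial\Lambda_n$. For a real antisymmetric edge function $g$, let $Z_{\mathcal S}(g)$ be the partition function with edge terms $\kappa\cos(\nabla_e\theta-\mathrm ig_e)$. Fourier expansion gives

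$$L_{\mathcal S}(g):=Z_{\mathcal S}(g)/Z_{\mathcal S}(0)=E_{\mathcal S}\exp\sum_e\mathsf n_eg_e,$$

where the Bessel flow $\mathsf n$ is divergence-free off $\mathcal S$.

This ratio increases with $\mathcal S$. To see this, add a field $b\cos\theta_v$ and differentiate the ratio in $b\ge0$ using two replicas. The inserted observable is $2\sin\alpha_v\sin\gamma_v$, the field term is $2b\cos\alpha_v\cos\gamma_v$, and each edge term is

$$2\kappa\cos(\nabla_e\alpha-\mathrm ig_e/2)\;\overline{\cos(\nabla_e\gamma-\mathrm ig_e/2)}.$$

After expansion, the derivative is a nonnegative combination of squared moduli. Sending $b\to\infty$ pins $v$.

By monotonicity of $m_q$, we may assume that $\ell$ divides $n$. For fixed $s>0$, take

$$g=\nabla f,\qquad f(z)=s\log^+\frac{n}{\max(\|z\|_2,1)}.$$

Let $\mathcal S_0=\partial\Lambda_n\cup\{0\}$. Enlarge it by pinning every vertex with a coordinate divisible by $\ell$. The flow then splits into independent $\ell$-cells and independent flows of variance $\kappa$ on the grid edges.

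Consider a cell at Euclidean distance $d$ from $0$, inside the circle of radius $n$. There $g$ is a constant gradient of size $s/d$, up to $O_\ell(d^{-2})$. By square symmetry and Taylor expansion, this cell and its share of grid edges contribute

$$\tfrac12(\rho_\ell+\kappa/\ell)\,\ell^2s^2d^{-2}+O_\ell(d^{-3})$$

to $\log L$. The cells near $0$ and the $O(n)$ cells meeting the circle contribute $O_\ell(1)$ in total. Summing over cells,

$$L_{\mathcal S_0}(g)\le C_\ell\,n^{\pi(\rho_\ell+\kappa/\ell)s^2}.$$

Under $E_{\mathcal S_0}$, we have $\sum_e\mathsf n_eg_e=s\,\Phi\log n$, where $\Phi$ is the net flux into $0$. Fourier expansion also gives

$$m_q(n)=\frac{Z_{\mathcal S_0}(0)}{Z_n^+}\,P_{\mathcal S_0}(\Phi=q)\le e^{8\kappa}\,n^{-qs}L_{\mathcal S_0}(g).$$

The choice $s=q/[2\pi(\rho_\ell+\kappa/\ell)]$ proves the lemma. ∎
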